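# MULTIPLE OBJECTIVE LQG CONTROL PROBLEMS VIA COST FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax solution of a linear-quadratic problem with several indices is an open-loop plan. This paper gives a feedback solution when white noise acts on the plant and the expected value of the largest realized index is minimized over a horizon $T$. Under a nondegeneracy condition on the stationary coupled Riccati equations, the optimal cost over all causal controllers is determined up to a bounded remainder. For state feedback it is $\gamma T+\kappa\log T+O(1)$. For output feedback, with nonsingular noise and a steady-state Kalman filter, a $\sqrt T$ term appears as well. All coefficients are identified, and an explicit finite-dimensional nonlinear controller attains the expansion. The best cost of a linear controller is found to the same accuracy. Unless the logarithmic coefficient vanishes, it is larger by an amount of order $\sqrt T$.

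**Key words:** Linear Quadratic Gaussian Control, Multiobjective Optimization, Minimax Control, Nonlinear Feedback.

## 1. INTRODUCTION

Hu, Salcudean and Loewen (1996) minimized the largest of $N$ quadratic indices for a linear system and described the minimizer by coupled Riccati equations. They pointed out that the weights in these equations change with the initial state, so the result is a plan for one trajectory and not a feedback law. Since feedback exists to cope with disturbances, the missing law is sought here for a noisy plant.

The expectation can be placed in two ways. Minimizing $\max_i\mathbf E J_i$ amounts to choosing constant weights in an LQG problem and leads to a linear controller (Toivonen, 1984; Makila, 1989; Khargonekar and Rotea, 1991; see also Jadbabaie et al., 2024). This balances the indices over an ensemble of runs, while in any single run they drift apart. The criterion of this paper is $\mathbf E\max_iJ_i$, which charges each run for its own worst index. Criteria of this kind are known to call for history-dependent policies (Mutti et al., 2023).

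First, the problem is solved over all causal controllers, to within a constant independent of the horizon. The controller keeps running accounts of the indices and corrects the LQ gain in proportion to their imbalance. The main hypothesis is that the stationary coupled Riccati equations have a nondegenerate solution. This is a precise form of the uniqueness that Hu et al. expected, and it is shown to be generic when the state weights are positive definite.

Second, the same problem is solved over all linear controllers, including time-varying ones with unlimited memory. Comparing the two answers shows exactly when nonlinear feedback gains more than a constant, and how much it gains.

The closest earlier results concern resource allocation with independent arrivals. Logarithmic losses were found there by Lueker (1998) and Bray (2019). The idea of spreading an accumulated deviation over the remaining time appears in Jasin (2014). Wang and Wang (2022) proved that re-solving is within a constant of optimal in a pricing model, and Gnedin and Seksenbayev (2021) gave an expansion with an exact logarithmic coefficient for a selection problem. The problem here has, in addition, controlled dynamics, unbounded states and controls, and costs that may not be observable. The lower bound uses a martingale multiplier, in the tradition of Bismut (1973). To the author's knowledge the expansions below are new.

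Section 2 collects three tools. Section 3 treats general controllers, Section 4 treats linear ones, and Section 5 lists what remains open.

## 2. SOME PRELIMINARIES

A prime denotes transposition, and $\Sigma_N$ is the unit simplex. For an indexed family such as $(Q_i)$ and a vector $\delta$, write $Q_\delta=\sum_i\delta_iQ_i$. The letters $c$ and $a$ denote large and small positive constants, which do not depend on the horizon, the time or the control. For a random variable, $Z=O(b)$ means $(\mathbf E|Z|^p)^{1/p}\le c_pb$ for every $p<\infty$.

Let $g$ be Gaussian white noise on a separable Hilbert space. Consider finitely many variables $\Phi_i=\langle b_i,g\rangle+\langle g,K_ig\rangle-\operatorname{tr}K_i$, with $K_i$ self-adjoint and of trace class. They satisfy

$$\operatorname{Cov}(\Phi_i,\Phi_j)=\langle b_i,b_j\rangle+2\operatorname{tr}K_iK_j.\tag{1}$$

**Lemma 1** (Nourdin et al., 2010): Let $Z\sim N(0,\Gamma)$ with $\Gamma>0$. There is a constant $c$, depending only on $\Gamma$, such that for every 1-Lipschitz function $\varphi$,

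$$|\mathbf E\varphi(\Phi)-\mathbf E\varphi(\sqrt TZ)|\le\frac c{\sqrt T}\Big(|\operatorname{Cov}\Phi-T\Gamma|+\sum_{i,j}\big(\|K_ib_j\|+\|K_iK_j\|_{HS}\big)\Big).\tag{2}$$

Theorem 3.5 of that paper bounds the left side by $cT^{-1/2}$ times the $L^2$ distance from $T\Gamma$ to the random matrix $\langle b_i+2K_ig,\,b_j+K_jg\rangle$. This matrix has mean $\operatorname{Cov}\Phi$, and applying (1) to its entries gives (2).

Next let $\lambda$ be a strictly positive probability vector on a finite set $I$. For a centered integrable random vector $Z$, define

$$\psi[Z]=\min_{p\in R^I}\Big\{\mathbf E\max_{i\in I}(p_i+Z_i)-\lambda\cdot p\Big\}.\tag{3}$$

The expression is unchanged when a constant is added to $p$, and it is at least $\max_ip_i-\lambda\cdot p$. Hence the minimum is attained. Write $\psi(\Gamma)$ when $Z\sim N(0,\Gamma)$.

**Lemma 2:** Let the $Z_i$ be linear functions of a nondegenerate centered Gaussian vector $M$, and put $f(p)=\mathbf E\max_i(p_i+Z_i)$. Place $i$ and $j$ in one class if $Z_i=Z_j$. Let $\mathcal V\subset R^I$ consist of the vectors with sum zero, and $\mathcal V_0$ of those with sum zero on each class. Let $d_1,\dots,d_r$ be a basis of $\mathcal V$ whose first $r_0$ members span $\mathcal V_0$. Then (3) has exactly one minimizer $m$ with $\lambda\cdot m=0$. For all $h$,

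$$f(m+h)\le\psi+\lambda\cdot h+c\sum_{k\le r_0}|d_k\cdot h|+c\sum_{k>r_0}(d_k\cdot h)^2.\tag{4}$$

For all $p$ and all sufficiently small $\delta=\sum_k\beta_kd_k$,

$$f(p)\ge\psi+(\lambda+\delta)\cdot p-\delta\cdot m-c\sum_{k>r_0}\beta_k^2.\tag{5}$$

**Proof:** Raising each $p_i$ to the maximum over its class does not change $f$. So a minimizer $m$ is constant on classes, and it suffices to prove (5) for such $p$.

For distinct classes $\alpha,\alpha'$, the variable $G_{\alpha\alpha'}=(m+Z)_\alpha-(m+Z)_{\alpha'}$ has a bounded density. Let $\mathcal P_\alpha$ be the polyhedron of values of $M$ on which $\alpha$ attains the maximum of $m+Z$. Optimality of $m$ gives $\mathbf P(\mathcal P_\alpha)=\sum_{i\in\alpha}\lambda_i>0$. For $h$ constant on classes it follows that

$$\Delta(h):=f(m+h)-\psi-\lambda\cdot h=\sum_\alpha\mathbf E\Big[1_{\mathcal P_\alpha}\max_{\alpha'}(h_{\alpha'}-h_\alpha-G_{\alpha\alpha'})\Big].$$

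Put $\|h\|^2=\sum_k(d_k\cdot h)^2$, a norm modulo constants. The density bounds give $\Delta(h)\le c\|h\|^2$. A general $h$ is the sum of a vector constant on classes and a vector annihilated by the $d_k$ with $k>r_0$. Since $f$ is Lipschitz, (4) follows.

The polyhedra have nonempty interiors and tile the space. Hence the graph that joins two of them when they meet in codimension one is connected. For such a pair, $\mathbf P(\mathcal P_\alpha\cap\{G_{\alpha\alpha'}\le s\})\ge as$ for $0\le s\le1$. Thus $\Delta(h)\ge a\|h\|^2$ for small $h$ constant on classes. By convexity, $\Delta(h)\ge a\min(\|h\|^2,\|h\|)$ for all such $h$. This proves uniqueness. It also proves (5), because $\delta\cdot h=\sum_{k>r_0}\beta_k\,d_k\cdot h$. ■

Finally, let $\nu$ be a standard Wiener process and let

$$d\xi=(\mathcal A\xi+\mathcal Bv)\,dt+\mathcal G\,d\nu,\qquad\mathcal A\text{ Hurwitz}.\tag{6}$$

A *centered quadratic* is a quadratic form in $\xi$ minus its mean under the stationary law for $v=0$. The following is the usual corrector identity of stochastic averaging.

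**Lemma 3:** For every centered quadratic $q$ there is a quadratic form $U(\xi)$ such that, for every Itô process $\varphi$,

$$\int_0^t\varphi q\,ds=[\varphi U]_0^t-\int_0^tU\,d\varphi-\langle\varphi,U\rangle_t-\int_0^t\varphi\,\nabla U'(\mathcal Bv\,ds+\mathcal G\,d\nu).\tag{7}$$

**Proof:** A Lyapunov equation gives $U$ with $dU=q\,dt+\nabla U'(\mathcal Bv\,dt+\mathcal G\,d\nu)$. Integrate by parts. ■

## 3. MULTIOBJECTIVE LQG CONTROL PROBLEMS

The plant and the indices are

$$dx=(Ax+Bu)\,dt+G\,dw,\tag{8}$$

$$J_i=x(T)'F_ix(T)+\int_0^T(x'Q_ix+u'R_iu)\,dt,\qquad i=1,\dots,N.\tag{9}$$

Here $w$ is a standard Wiener process, $(A,B)$ is stabilizable, $F_i,Q_i\ge0$ and $R_i>0$. The customary factor $1/2$ is omitted. Two information patterns are considered.

*Output feedback.* The measurement is $dy=Cx\,dt+d\eta$, where $\eta$ is an independent standard Wiener process, $(A,C)$ is detectable and $GG'>0$. Let $\Pi$ be the stabilizing solution of $A\Pi+\Pi A'+GG'=\Pi C'C\Pi$, and put $L=\Pi C'$ and $A_L=A-LC$. The initial state is $N(x_0,\Pi)$ and independent of the noises. The Kalman filter is

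$$d\hat x=(A\hat x+Bu)\,dt+L\,d\nu,\qquad d\nu=dy-C\hat x\,dt,\qquad\hat x(0)=x_0.\tag{10}$$

Neither the innovation $\nu$ nor the stationary error $e=x-\hat x$ depends on $u$.

*State feedback.* Here $x(0)=x_0$ and $G$ is arbitrary. Put $\hat x=x$, $L=G$, $\nu=w$ and $\Pi=0$.

In both cases a control is *admissible* if it is progressively measurable with respect to $\nu$ and $\mathbf E\int_0^T|u|^2dt<\infty$. The problem is

$$\mathbf{MOLQGP}:\qquad V_T=\inf_{u\text{ admissible}}\mathbf E\max_{1\le i\le N}J_i.\tag{11}$$

For $\lambda\in\Sigma_N$ with $Q_\lambda>0$, write $R=R_\lambda$. Let $P$ be the stabilizing solution of (12), put $K=R^{-1}B'P$ and $A_K=A-BK$, and define $W_i$ and $X$ by (13):

$$A'P+PA+Q_\lambda-PBR^{-1}B'P=0,\tag{12}$$

$$A_K'W_i+W_iA_K+Q_i+K'R_iK=0,\qquad A_KX+XA_K'+LL'=0.\tag{13}$$

Set

$$\gamma_i=\operatorname{tr}(L'W_iL+Q_i\Pi),\qquad D_i=B'W_i-R_iK,\qquad H_{ij}=2\operatorname{tr}(D_i'R^{-1}D_jX).\tag{14}$$

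Then $W_\lambda=P$, $D_\lambda=0$ and $H\ge0$. Let $I$ be the support of $\lambda$, and let $\mathcal V$ be the space of vectors supported on $I$ with sum zero.

**Assumption A:** There is such a $\lambda$, and a number $\gamma$, for which $\gamma_i=\gamma$ on $I$, $\gamma_i<\gamma$ off $I$, and $H$ is positive definite on $\mathcal V$.

These equations and equalities are the stationary form of equations (16)–(18) of Hu et al. (1996). Proposition 1 below shows that the assumption is generic when the $Q_i$ are positive definite.

The running accounts $S_i$ are defined next. Write $v=u+K\hat x$. For output feedback let $A_LY_i+Y_iA_L'+\Pi Q_i\Pi=0$ and

$$d\zeta_i=(A_L\zeta_i+\Pi Q_i\hat x)\,dt+Y_iC'\,d\nu,\qquad\zeta_i(0)=0.\tag{15}$$

This is a filter for a quadratic functional, of the type found by Elliott and Krishnamurthy (1997). For state feedback all terms in $\zeta_i$ are absent. The vector $\xi=(\hat x,\zeta_1,\dots,\zeta_N)$ obeys an equation of the form (6). Let $S_i(0)=0$ and

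$$dS_i=(2v'D_i\hat x+v'R_iv)\,dt+\ell_i(\xi)'d\nu,\qquad\ell_i(\xi)=2(L'W_i\hat x+C\zeta_i).\tag{16}$$

For state feedback, $S_i(t)$ is simply the cost incurred so far, plus $x'W_ix-x_0'W_ix_0-\gamma_it$.

Two covariance matrices describe the fluctuations of the indices when $v=0$. The *observed* one is $\Gamma^o_{ij}=\mathbf E\,\ell_i'\ell_j$, taken under the stationary law of $\xi$. For state feedback it equals $4\operatorname{tr}(W_iGG'W_jX)$. The *hidden* one is

$$\Gamma^h_{ij}=\lim_{T\to\infty}\frac1T\mathbf E\big[\operatorname{tr}(Q_iM)\operatorname{tr}(Q_jM)\big],\qquad M=\int_0^T\big(xx'-\mathbf E[xx'\mid\nu]\big)dt,\tag{17}$$

where the conditioning is on the path of $\nu$ over $[0,\infty)$. It vanishes for state feedback. By (23) below, $\Gamma=\Gamma^o+\Gamma^h$ is the asymptotic covariance of the indices under LQG control, so all three matrices can be computed from Lyapunov equations.

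Apply Lemma 2 to $(Z_i)_{i\in I}$ with covariance $\Gamma^h$. This defines $f$, $m$ and $\mathcal V_0$. For state feedback, $m=0$ and $\mathcal V_0=\mathcal V$. For output feedback, Step 2 below shows that $i$ and $j$ are in one class exactly when $Q_i=Q_j$. Choose the basis $d_1,\dots,d_r$ orthonormal with respect to $H$, and put

$$\kappa_k=\tfrac12d_k'\Gamma^od_k,\qquad\kappa=\sum_{k\le r}\kappa_k,\qquad\kappa^0=\sum_{k\le r_0}\kappa_k.\tag{18}$$

Thus $\kappa$ and $\kappa^0$ are $\frac12\operatorname{tr}(H^{-1}\Gamma^o)$ with both forms restricted to $\mathcal V$ and to $\mathcal V_0$, respectively.

Let $\theta_k=1$ for $k\le r_0$ and $\theta_k=\sqrt T$ for $k>r_0$. Write $\tau=T-t+1$ and $\tau_k=T-t+\theta_k$. The controller is

$$u=-(K+R^{-1}D_\delta)\hat x,\qquad\delta=\sum_k\beta_kd_k,\qquad\beta_k=\frac{d_k\cdot(S-\sqrt Tm)}{\tau_k}.\tag{19}$$

Its gain is the first-order expansion of the LQ gain for the weights $\lambda+\delta$. It is used until

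$$\sigma=T\wedge\inf\{t:|\beta(t)|\ge\rho\tau^{-1/3}\},\tag{20}$$

where $\rho>0$ is a small constant. After $\sigma$ the control is $u=-K\hat x$.

**Theorem 1:** Under Assumption A, for either information pattern and as $T\to\infty$,

$$V_T=\gamma T+\psi(\Gamma^h)\sqrt T+\frac{\kappa+\kappa^0}2\log T+O(1).\tag{21}$$

In particular, for state feedback,

$$V_T=\gamma T+\kappa\log T+O(1).\tag{22}$$

For every sufficiently small fixed $\rho$, the controller (19)–(20) has cost $V_T+O(1)$.

**Proof:** Write $\xi=\xi^0+\chi$, where $\xi^0$ is the solution for $v=0$, so that $\dot\chi=\mathcal A\chi+\mathcal Bv$ and $\chi(0)=0$. Let $\hat x=\hat x^0+\chi_x$ be the first block of this decomposition. Let $J_i^-$ be $J_i$ without its terminal term. The logarithmic term of (21) equals $\Lambda_T=\sum_k\kappa_k\log(T/\theta_k)$.

*Step 1. Decomposition of the indices.* For every admissible control,

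$$J_i^-=\gamma_iT+p_i+\operatorname{tr}(Q_iM)+\varepsilon_i,\qquad p_i=S_i(T)-\hat x(T)'W_i\hat x(T),\tag{23}$$

where $\mathbf E\varepsilon_i=x_0'W_ix_0$ and $\mathbf E\varepsilon_i^2\le c(1+\mathbf E|\chi(T)|^2)$.

To see this, apply Itô's formula and (13):

$$(\hat x'Q_i\hat x+u'R_iu)\,dt+d(\hat x'W_i\hat x)=(\operatorname{tr}L'W_iL+2v'D_i\hat x+v'R_iv)\,dt+2\hat x'W_iL\,d\nu.$$

This is (23) for state feedback. For output feedback, the smoothing formula (Kailath and Frost, 1968) is

$$\bar e(t):=\mathbf E[e(t)\mid\nu]=\int_t^\infty\Pi e^{A_L'(s-t)}C'\,d\nu(s).$$

The Gaussian process $\tilde e=e-\bar e$ is independent of $\nu$. Hence

$$\mathbf E[x'Q_ix\mid\nu]=\hat x'Q_i\hat x+\operatorname{tr}Q_i\Pi+2\hat x'Q_i\bar e+(\bar e'Q_i\bar e-\mathbf E\,\bar e'Q_i\bar e).$$

Split $\zeta_i=\zeta_i^1+\zeta_i^2$ according to the two inputs in (15). By the stochastic Fubini theorem,

$$\int_0^T\hat x'Q_i\bar e\,dt=\int_0^T(C\zeta_i^1)'d\nu+\zeta_i^1(T)'\int_T^\infty e^{A_L'(s-T)}C'\,d\nu.$$

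The last term is put into $\varepsilon_i$. The centered integral of $\bar e'Q_i\bar e$ is twice an iterated Itô integral over $s_1<s_2$, with kernel

$$\int_0^{s_1\wedge T}Ce^{A_L(s_1-t)}\Pi Q_i\Pi e^{A_L'(s_2-t)}C'\,dt.$$

This kernel differs from $1_{\{s_2\le T\}}CY_ie^{A_L'(s_2-s_1)}C'$ by terms decaying exponentially away from $(0,0)$ and $(T,T)$. Those terms have bounded $L^2$ norm. So the centered integral is $2\int_0^T(C\zeta_i^2)'d\nu+O(1)$, and (23) follows.

*Step 2. Averaging over the hidden part.* Put

$$\omega(t)=\tau^{-1/3}+(\tau/T)^{1/2},\qquad\|v\|_\omega^2=\mathbf E\int_0^T\omega|v|^2dt.$$

The integrals of $\omega/\tau$, $1/(\omega\tau^2)$ and $1/(T\omega)$ over $[0,T]$ are bounded. Since $\omega(t)\le(1+|t-s|)\omega(s)$ and $\mathcal A$ is Hurwitz,

$$\mathbf E\int_0^T\omega|\chi|^2dt+\mathbf E|\chi(T)|^2\le c\|v\|_\omega^2.\tag{24}$$

Let $f_T(p)=\sqrt Tf(p/\sqrt T)$. For each $\rho>0$, all large $T$ and every admissible control,

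$$\Big|\mathbf E\max_{i\in I}J_i^--\gamma T-\mathbf Ef_T(p)\Big|\le\rho\|v\|_\omega^2+c_\rho.\tag{25}$$

The contribution of the $\varepsilon_i$ obeys this bound by (24), which settles the case of state feedback.

For output feedback, $\tilde e$ is stationary with exponentially decaying covariance. At a large frequency $s$, the spectral densities of $e$ and $\bar e$ are $(GG'+LL'+o(1))/s^2$ and $(LL'+o(1))/s^2$. Their difference $\Psi(s)$, the density of $\tilde e$, is therefore positive definite for large $s$. For a nonzero symmetric matrix $\Omega$, the asymptotic variance of $\int\tilde e'\Omega\tilde e\,dt$ is $\pi^{-1}\int\operatorname{tr}(\Omega\Psi\Omega\Psi)\,ds$, which is positive.

Let $\mathcal C$ be the covariance operator of $\tilde e$ on $L^2[0,T]$, let $(\Omega_j)$ be a basis of the symmetric matrices, and put $\tilde x=\hat x+\bar e$. Conditionally on $\nu$, the variables $\operatorname{tr}(\Omega_jM)$ have the form required in Lemma 1, with

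$$b_j=2\mathcal C^{1/2}\Omega_j\tilde x,\qquad K_j=\mathcal C^{1/2}\Omega_j\mathcal C^{1/2},\qquad\|K_j\|\le c,\qquad\|K_j\|_{HS}\le c\sqrt T.$$

Their conditional covariance is $4\langle\Omega_i\tilde x,\mathcal C\Omega_j\tilde x\rangle+2\operatorname{tr}K_iK_j$.

For $v=0$, the process $\tilde x=\tilde x^0$ is Gaussian. It is stationary apart from an exponentially decaying transient, and its covariance decays exponentially. Thus the conditional covariance has mean $T\Gamma^M+O(1)$ for some matrix $\Gamma^M$, and by (1) it has standard deviation $O(\sqrt T)$. The spectral computation shows that $\Gamma^M>0$. In particular the limit (17) exists, and $Z_i=Z_j$ exactly when $Q_i=Q_j$.

For general $v$ one has $\tilde x=\tilde x^0+\chi_x$. The conditional covariance then changes by at most $c\int_0^T(z|\chi|+|\chi|^2)\,dt$, where $z(t)=\int_0^Te^{-a|t-s|}|\tilde x^0(s)|\,ds=O(1)$. Since $p$ is a function of $\nu$, Lemma 1 can be applied conditionally to $\max_{i\in I}(p_i+\operatorname{tr}Q_iM)$. Its expectation differs from $\mathbf Ef_T(p)$ by at most

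$$c+cT^{-1/2}\,\mathbf E\int_0^T(z|\chi|+|\chi|^2)\,dt.$$

Now $T^{-1/2}z|\chi|\le\rho\omega|\chi|^2+z^2/(\rho T\omega)$, and $T^{-1/2}\le\rho\omega$ for large $T$. Together with (24) and a rescaling of $\rho$, this proves (25).

*Step 3. The motion of the weights.* Two processes are treated together:

(i) the closed loop (19);

(ii) the loop $v=0$, with $\beta(0)=0$ and $d\beta_k=\ell_{d_k}(\xi^0)'d\nu/\tau_k$.

In both, $\delta=\sum_k\beta_kd_k$, the time $\sigma$ is given by (20), and $\beta$ is frozen after $\sigma$. Constants in this step may depend on $\rho$.

Because the $d_k$ are orthonormal for $H$, the functions

$$q_{kl}=2\hat x'D_{d_k}'R^{-1}D_{d_l}\hat x-1_{\{k=l\}}$$

are centered quadratics. In case (i), equation (16) gives, for $t<\sigma$,

$$\tau_k\,d\beta_k=\Big(v'R_{d_k}v-\sum_l\beta_lq_{kl}\Big)dt+\ell_{d_k}(\xi)'d\nu.\tag{26}$$

In case (ii) the same equation holds without the drift. In both cases $\beta(0)=O(T^{-1/2})$.

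The coefficients are locally Lipschitz and $|v|\le c\rho|\xi|$, so the closed loop has a unique strong solution. For small $\rho$, a quadratic Lyapunov function for $\mathcal A$ bounds every moment of the supremum of $|\xi|$ over any unit interval. Summing over unit intervals gives $\sup_t\tau^{-1/3}|\xi|^2=O(1)$.

Apply (7) to the terms $\beta_lq_{kl}/\tau_k$, with $\varphi=\beta_l/\tau_k$. Before $\sigma$ one has $|\varphi|\le\tau^{-1/3}/\tau_k$ and $|v|\le c\tau^{-1/3}|\xi|$. The drift and the diffusion coefficient of $\varphi$ are at most $c(1+|\xi|^2)/(\tau\tau_k)$. Hence $\beta_k(t)-\beta_k(0)$ is a sum of:

- boundary terms bounded by $c\tau^{-1/3}|\xi|^2/\tau_k$;
- a time integral with integrand at most $c(1+|\xi|^4)\tau^{-2/3}/\tau_k$;
- a stochastic integral with integrand at most $c(1+|\xi|^4)/\tau_k$.

Moreover $\int_0^t\tau^{-2/3}\tau_k^{-1}ds\le c\tau_k(t)^{-2/3}$ and $\int_0^t\tau_k^{-2}ds\le\tau_k(t)^{-1}$. The Burkholder–Davis–Gundy inequality now gives

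$$\sup_{s\le t}|\beta_k(s)|=O(\tau_k(t)^{-1/2}).\tag{27}$$

If $\sigma<T$ and $2^j\le\tau(\sigma)<2^{j+1}$, then $|\beta|$ has reached $\rho2^{-(j+1)/3}$ while $\tau\ge2^j$. By (27), this event has probability at most $c_p2^{-jp/6}$ for every $p$. Therefore

$$T-\sigma=O(1),\qquad\mathbf E\int_\sigma^T|\xi|^2dt\le c,\tag{28}$$

where the second bound follows from the first by the Cauchy–Schwarz inequality.

Use (7) again, with $\varphi=\beta_k\beta_l$ or $\varphi=1/\tau_k$. By (26) and (27), the drift of $\varphi$, its diffusion coefficient and $\varphi v$ are all $O(\tau^{-3/2})$ before $\sigma$. The boundary terms are bounded in expectation because $|\varphi|\le\tau^{-2/3}$. So $\mathbf E\int_0^\sigma\varphi q\,dt=O(1)$ for every centered quadratic $q$. Taking $q=|\ell_{d_k}|^2-2\kappa_k$ and using (28) gives

$$\sum_k\mathbf E\int_0^\sigma\frac{|\ell_{d_k}(\xi)|^2}{\tau_k}\,dt=2\Lambda_T+O(1).\tag{29}$$

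Next,

$$d(\tau_k\beta_k^2)=-\beta_k^2\,dt+2\beta_k\tau_k\,d\beta_k+\frac{|\ell_{d_k}|^2}{\tau_k}\,dt.$$

The integral of the middle term up to $\sigma$ has bounded expectation, by the estimate just proved and because $\beta_kv'R_{d_k}v=O(\tau^{-3/2})$. Also $\tau_k(0)\beta_k(0)^2\le c$. Hence $\mathbf E\int_0^\sigma|\beta|^2dt\le2\Lambda_T+c$. Finally,

$$|R^{-1/2}D_\delta\hat x|^2=\tfrac12|\beta|^2+\tfrac12\sum_{k,l}\beta_k\beta_lq_{kl},$$

so that, with (28),

$$\mathbf E\int_0^T|R^{-1/2}D_\delta\hat x|^2dt\le\Lambda_T+c.\tag{30}$$

*Step 4. Upper bound.* Use the controller (19)–(20). By (27), $v=O(\tau^{-1/2})$, so $\|v\|_\omega^2\le c$. Since $D_\lambda=0$, (30) gives

$$\mathbf E\,\lambda\cdot S(T)=\mathbf E\int_0^Tv'Rv\,dt\le\Lambda_T+c.$$

The final imbalances are

$$s_k:=d_k\cdot(S(T)-\sqrt Tm)=\tau_k(\sigma)\beta_k(\sigma)+\int_\sigma^T\ell_{d_k}'d\nu.$$

As $\tau_k(\sigma)\le\theta_k(1+T-\sigma)$, (27) and (28) give $\mathbf Es_k^2\le c\theta_k$. By (4),

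$$\mathbf Ef_T(S(T))\le\psi(\Gamma^h)\sqrt T+\mathbf E\,\lambda\cdot S(T)+c\sum_{k\le r_0}\mathbf E|s_k|+\frac c{\sqrt T}\sum_{k>r_0}\mathbf Es_k^2.$$

The last two sums are bounded. Both $p-S(T)$ and $J-J^-$ are $O(1)$, so (25) gives the required bound on $\mathbf E\max_{i\in I}J_i$.

It remains to include the indices outside $I$. By (23), each $J_i-\gamma_iT$ has second moment at most $cT$. Hence, for $i\notin I$ and $j\in I$, the inequality $(y-b)_+\le y^2/(4b)$ with $b=(\gamma-\gamma_i)T$ gives

$$\mathbf E(J_i-J_j)_+\le c.\tag{31}$$

*Step 5. Lower bound.* Let $u$ be any admissible control, and take $\delta$ from case (ii). It is a bounded martingale with mean zero, it does not depend on $u$, and $|\delta|\le c\rho\omega$. By (27), $\mathbf E\beta_k(T)^2\le cT^{-1/2}$ for $k>r_0$. Since $J_i\ge J_i^-$, (25) and (5) give

$$\mathbf E\max_iJ_i\ge\gamma T+\psi(\Gamma^h)\sqrt T+\mathbf E\big[(\lambda+\delta(T))\cdot p\big]-\rho\|v\|_\omega^2-c_\rho.\tag{32}$$

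The drift of $S$ is integrable and its martingale part is square integrable. The product rule therefore gives

$$\mathbf E\big[(\lambda+\delta(T))\cdot S(T)\big]=\mathbf E\int_0^T\big(v'R_{\lambda+\delta}v+2v'D_\delta\hat x\big)dt+\sum_k\mathbf E\int_0^\sigma\frac{\ell_{d_k}(\xi^0)'\ell_{d_k}(\xi)}{\tau_k}\,dt.$$

Replace $R_{\lambda+\delta}$ by $R$, $\hat x$ by $\hat x^0$ and $\xi$ by $\xi^0$. The integrands change by at most

$$c\rho\,\omega(|v|^2+|\chi|^2)+\frac{c|\xi^0|^2}{\rho\,\omega\tau^2}.$$

By (24), the total change is at most $c\rho\|v\|_\omega^2+c_\rho$. Here and below, constants multiplying $\rho$ do not depend on $\rho$. After the replacement, the last sum is $2\Lambda_T+O(1)$ by (29).

The terminal part of $p$ must also be controlled. Since $Q_\lambda>0$ and $R>0$, there is a fixed $a\in(0,1)$ for which

$$\frac d{dt}\chi_x'P\chi_x=v'Rv-\chi_x'Q_\lambda\chi_x-(v-K\chi_x)'R(v-K\chi_x)\le(1-a)v'Rv-a\chi_x'P\chi_x.$$

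Also $P>0$, so $W_{\lambda+\delta}\le(1+c\rho)P$. For small $\rho$ it follows that

$$\hat x(T)'W_{\lambda+\delta(T)}\hat x(T)\le\Big(1-\frac a2\Big)\int_0^Te^{-a(T-t)}v'Rv\,dt+c|\hat x^0(T)|^2.\tag{33}$$

Substituting these estimates into (32) shows that $\mathbf E\max_iJ_i-\gamma T-\psi(\Gamma^h)\sqrt T$ is at least

$$2\Lambda_T-c_\rho+\mathbf E\int_0^T\big(\alpha(t)\,v'Rv+2v'D_\delta\hat x^0\big)dt,$$

where $\alpha(t)=1-(1-a/2)e^{-a(T-t)}-c\rho\,\omega(t)$.

Fix $\rho$ so small that $\alpha\ge a/4$. Then $1/\alpha\le1+c\omega$. Minimizing the integrand over $v$ bounds it below by $-(1+c\omega)|R^{-1/2}D_\delta\hat x^0|^2$. By (27) and (30), the expected integral is at least $-\Lambda_T-c-c\int_0^T\omega\tau^{-1}dt$. What remains is $\Lambda_T-O(1)$, uniformly in the control. ■

The next result shows that Assumption A excludes only exceptional data.

**Proposition 1:** Suppose that $G\ne0$ and every $Q_i$ is positive definite. Then the indices $\alpha_iJ_i$ satisfy Assumption A for almost every $\alpha\in(0,\infty)^N$.

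**Proof:** Regard the quantities (14) of the unscaled problem as smooth functions of the weight vector $\mu$. Differentiating (12) and (13) gives $\partial K/\partial\mu_j=R^{-1}D_j$ and $\partial\gamma_i/\partial\mu_j=-H_{ij}$. Since $H\mu=0$, the optimal weighted cost $\sum_i\mu_i\gamma_i(\mu)$ has gradient $(\gamma_i(\mu))$.

Let $\lambda$ maximize the optimal weighted cost of the scaled problem over $\Sigma_N$, with value $\gamma>0$ and support $I$. Let $\mu\in\Sigma_N$ be proportional to $(\alpha_i\lambda_i)$. Then $\gamma_i(\mu)/\gamma\le1/\alpha_i$, with equality on $I$.

For a given $I$, the pairs $(\mu,\gamma)$ form a manifold of dimension $|I|$. Equality at one more index would therefore confine $\alpha$ to a null set. By Sard's theorem, $(1/\alpha_i)_{i\in I}$ is almost always a regular value of $(\mu,\gamma)\mapsto(\gamma_i(\mu)/\gamma)_{i\in I}$. In that case $(H_{ij})_{i,j\in I}$ has rank $|I|-1$. The kernel of the corresponding scaled matrix is then spanned by $\lambda$, which is not in $\mathcal V$. ■

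**Example 1:** Take the data of Medanic and Andjelic (1971), also used by Hu et al. (1996), with state feedback and with $G$ the identity:

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q_1=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad Q_2=\begin{bmatrix}1&-1\\-1&3\end{bmatrix},\quad R_1=2,\quad R_2=1.$$

Assumption A holds with $\lambda=(1/4,3/4)$, $K=[1\ \ 2]$ and $\gamma=11/2$. For $d=(1,-1)$,

$$W_d=\begin{bmatrix}-1&1\\1&1\end{bmatrix},\quad X=\frac12\begin{bmatrix}3&-1\\-1&1\end{bmatrix},\quad D_d=[0\ \ {-1}],\quad d'Hd=\frac45,\quad d'\Gamma^od=16.$$

Hence $V_T=5.5\,T+10\log T+O(1)$. Until the time $\sigma$, the controller is

$$u=-x_1-\Big(2-\frac{S_1-S_2}{T-t+1}\Big)x_2.$$

## 4. LINEAR CONTROLLER DESIGN PROBLEMS

Call a control *linear* if $u(t)=u_0(t)+\int_0^tk(t,s)\,d\nu(s)$, with deterministic square-integrable $u_0$ and $k$ that may depend on $T$. This class includes time-varying dynamic linear controllers with feedforward terms. Let $V_T^{lin}$ be the infimum (11) over it.

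**Theorem 2:** Under Assumption A, for either information pattern,

$$V_T^{lin}=\gamma T+\psi(\Gamma^o+\Gamma^h)\sqrt T+O(1).\tag{34}$$

The expansion is attained by a constant gain $K+O(T^{-1/2})$ acting on $\hat x$.

**Proof:** Represent the noises and the initial state by a white noise $g$. A linear control has $v=v_0+\mathcal Hg$ in $L^2[0,T]$. Put

$$b^2=\mathbf E\int_0^T|v|^2dt=\|v_0\|^2+\|\mathcal H\|_{HS}^2.$$

By stability, $(x,u)$ is a deterministic function of bounded $L^2$ norm, plus uniformly bounded operators applied to $g$ and to $v$. Split $J^-=J^0+J^1+J^2$ according to the degree in $v$. By (1), the standard deviations of $J^1$ and $J^2$ are at most $cb$ and $cb^2$.

The vector $J^0$ has covariance $T\Gamma+O(1)$. Its linear coefficients are bounded, and its quadratic coefficients have bounded operator norm and Hilbert–Schmidt norm $O(\sqrt T)$. Its component in the kernel of $\Gamma$ has bounded variance, and Lemma 1 applies to the remaining component. Thus, for $Z\sim N(0,\Gamma)$ and every 1-Lipschitz $\varphi$,

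$$|\mathbf E\varphi(J^0-\mathbf EJ^0)-\mathbf E\varphi(\sqrt TZ)|\le c.\tag{35}$$

For the upper bound, let $\bar m$ minimize (3) for this $Z$, with $\lambda\cdot\bar m=0$. Take

$$v=T^{-1/2}\sum_k(d_k\cdot\bar m)R^{-1}D_{d_k}\hat x.$$

Then $b\le c$ and $\mathbf E\hat x\hat x'=X+O(T^{-1/2}+e^{-at})$. By (16), $\lambda\cdot\mathbf ES(T)=O(1)$ and $d_k\cdot\mathbf ES(T)=\sqrt T\,d_k\cdot\bar m+O(1)$. So $\mathbf EJ_i=\gamma T+\sqrt T\bar m_i+O(1)$ for $i\in I$. Now (35), and the argument of (31) for $i\notin I$, give the upper bound in (34).

For the lower bound, take any linear control. By (23), and by (33) with $\delta=0$,

$$\lambda\cdot\mathbf EJ^-\ge\gamma T+ab^2-c.\tag{36}$$

Fix an integer $j\ge1$. Write $g=g_1+g_2$, where $g_1$ is the projection onto the first $j$ right singular vectors of $\mathcal H$. On the orthogonal complement, $\mathcal H$ has norm at most $b/\sqrt j$. Applying (1) conditionally on $g_1$ shows that $J^2-\mathbf E[J^2\mid g_1]$ has $L^2$ norm at most $cb^2/\sqrt j$.

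Let $Z^\perp$ be the centered quadratic part of $J^0$, evaluated at $g_2$. Passing from $g$ to $g_2$ changes each quadratic coefficient by an operator of bounded norm and rank at most $2j$. So $Z^\perp$ is within $c\sqrt j$ of $J^0-\mathbf EJ^0$ in $L^2$.

Consequently $J^-$ is within $c(\sqrt j+b+b^2/\sqrt j)$ of $\pi(g_1)+Z^\perp$ in $L^2$, where $\pi(g_1)=\mathbf E(J^0+J^1)+\mathbf E[J^2\mid g_1]$. As $Z^\perp$ is independent of $g_1$, definition (3) gives

$$\mathbf E\max_{i\in I}(\pi_i(g_1)+Z_i^\perp)\ge\lambda\cdot\mathbf EJ^-+\psi[Z^\perp].$$

By (35), $\psi[Z^\perp]\ge\psi(\Gamma)\sqrt T-c\sqrt j$. With (36),

$$\mathbf E\max_iJ_i\ge\gamma T+\psi(\Gamma)\sqrt T+ab^2-c\big(\sqrt j+b+b^2/\sqrt j\big).$$

Choose $j$ with $c/\sqrt j\le a/2$. The terms involving $b$ are then bounded below by a constant. ■

In Example 1, $\psi(\Gamma)$ is four times the standard normal density at its lower quartile, or about $1.271$. The best linear controller thus pays about $1.271\sqrt T$ above $5.5\,T$, where the nonlinear one pays $10\log T$.

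**Corollary 1:** Suppose that Assumption A holds. If $\kappa=0$, then $V_T^{lin}-V_T$ is bounded. If $\kappa>0$, then $(V_T^{lin}-V_T)/\sqrt T$ tends to $\psi(\Gamma)-\psi(\Gamma^h)$, and this limit is positive.

**Proof:** Let $Z^o\sim N(0,\Gamma^o)$, restricted to $I$. Then

$$\psi(\Gamma)=\min_p\mathbf E\big[f(p+Z^o)-\lambda\cdot(p+Z^o)\big].$$

By the uniqueness in Lemma 2, this exceeds $\psi(\Gamma^h)$ unless the components of $Z^o$ are almost surely equal, in which case the two values coincide. The components are equal exactly when $\Gamma^o$ vanishes on $\mathcal V$, that is, when $\kappa=0$. Compare (21) and (34). ■

**Corollary 2:** Consider state feedback under Assumption A. If all the $R_i$ equal $R$ and $GG'=sBR^{-1}B'$ for some $s>0$, then

$$V_T=\gamma T+s(|I|-1)\log T+O(1).$$

Each additional active index therefore adds $s\log T$, whatever the plant and the state weights.

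**Proof:** For $\delta\in\mathcal V$ one has $D_\delta=B'W_\delta$, so $\Gamma^o=2sH$ on $\mathcal V$. ■

## 5. CONCLUDING REMARKS

The matrices in the coupled Riccati equations of the minimax LQ problem also determine its feedback solution under noise, up to a constant in the cost. The controller needs accounts of the indices in addition to the state estimate. Fluctuations that it can observe are removed at a logarithmic price, and those that it cannot observe leave a $\sqrt T$ term.

The bounded remainders have not been evaluated, so the results do not say at which horizon the nonlinear law overtakes the linear one. Data that violate Assumption A are not covered, and different expansions may hold for them.

## REFERENCES

Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control, *J. of Mathematical Analysis and Applications*, **Vol. 44**, pp. 384–404.

Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations, arXiv:1912.08917.

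Elliott, R. J. and V. Krishnamurthy (1997). Exact finite-dimensional filters for maximum likelihood parameter estimation of continuous-time linear Gaussian systems, *SIAM J. on Control and Optimization*, **Vol. 35**, pp. 1908–1923.

Gnedin, A. and A. Seksenbayev (2021). Asymptotics and renewal approximation in the online selection of increasing subsequence, *Bernoulli*, **Vol. 27**.

Hu, Z., S. E. Salcudean and P. D. Loewen (1996). Multiple objective control problems via nonsmooth analysis, In *Proc. of the 13th IFAC World Congress*, San Francisco.

Jadbabaie, A., D. Shah and S. R. Sinclair (2024). Multi-objective LQR with linear scalarization, arXiv:2408.04488.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management, *Operations Research*, **Vol. 62**, pp. 1168–1178.

Kailath, T. and P. Frost (1968). An innovations approach to least-squares estimation, Part II: Linear smoothing in additive white noise, *IEEE Trans. on Automatic Control*, **AC-13**, pp. 655–660.

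Khargonekar, P. P. and M. A. Rotea (1991). Multiple objective optimal control of linear systems: the quadratic norm case, *IEEE Trans. on Automatic Control*, **AC-36**, pp. 14–24.

Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems, *J. of Algorithms*, **Vol. 29**, pp. 277–305.

Makila, P. M. (1989). On multiple criteria stationary linear quadratic control, *IEEE Trans. on Automatic Control*, **AC-34**, pp. 1311–1313.

Medanic, J. and M. Andjelic (1971). On a class of differential games without saddle-point solutions, *J. of Optimization Theory and Applications*, **Vol. 8**, pp. 413–430.

Mutti, M., R. De Santi, P. De Bartolomeis and M. Restelli (2023). Convex reinforcement learning in finite trials, *J. of Machine Learning Research*, **Vol. 24**.

Nourdin, I., G. Peccati and A. Réveillac (2010). Multivariate normal approximation using Stein's method and Malliavin calculus, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **Vol. 46**, pp. 45–58.

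Toivonen, H. T. (1984). A multiobjective linear quadratic Gaussian control problem, *IEEE Trans. on Automatic Control*, **AC-29**, pp. 279–280.

Wang, Y. and H. Wang (2022). Constant regret resolving heuristics for price-based revenue management, *Operations Research*, **Vol. 70**, pp. 3538–3557.
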